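# Worst-Case Safe Feedback without Identification: A Half-Period Rule for Unknown Input Delay and Its Removal by a Periodic Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven safe regulation of strict-feedback linear plants with unknown input delay, the maximum of the safe feedbacks of all admissible models serves as a temporary controller until the plant is identified. This paper asks what happens if that controller is never replaced, and merely discards the models contradicted by the measured tracking error. The safety constraint is one-sided. The plant, exosystem, delay and initial state lie in a known compact set, and the measurement noise has a known bound $\varepsilon$. With constant gains, and under a phase condition on the uncertain poles, the error converges exponentially to an $O(\varepsilon)$ neighborhood of zero if the delay interval is shorter than half the period of every non-decaying mode. The threshold is sharp. At half a period of an undamped mode, two delays can confirm each other forever and sustain an oscillation. We then show that a slow square-wave modulation of one barrier gain, of arbitrarily small depth, removes both conditions. No identifier, probing signal, rank condition or actuator-state measurement is used.

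## I. Introduction

### A. Safe regulation with input delay

Non-overshooting backstepping [1] and control barrier functions [2] enforce an output constraint through a chain of differential inequalities. Predictors extend these designs to known input delays [3].

Zhao and Wang [4] treated an unknown delay. Zhao, Wang and Lan [5] allowed the plant and the disturbance generator to be unknown too. The controller of [5] first applies the largest input requested by any admissible model. Meanwhile, Krylov dynamic mode decomposition (DMD) and a batch least-squares identifier recover the parameters, and the controller then switches to the nominal law.

The guarantees of [5] require exact data, simple eigenvalues, a full-rank Hankel matrix and a measured actuator state. With output feedback, they also require a known input gain and a spectral separation between plant and disturbance. All these requirements come from the identification stage. Yet the worst-case law pushes the output away from the boundary whenever the models disagree, and this push produces data. It is therefore natural to ask: **can the worst-case law regulate the plant by itself?**

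### B. Unknown delays

Without the actuator state, Lyapunov-based delay adaptation gives local results [6]. Periodic controllers can stabilize a known plant for any bounded delay uncertainty [7], but that work has no output constraint. Dinh et al. [8] stabilize, in discrete time, all delayed models consistent with a noisy record. Their feasibility guarantee requires excitation and small errors. They also observe that periodic inputs can leave several delays consistent with the data.

### C. Set-membership adaptation and self-tuning

Discarding inconsistent models is the principle of set-membership identification [9]. It was combined with robust barrier functions in [10], and with unknown delays for a known plant in [11]. These works show that conservatism does not increase, but not that it vanishes. Consistent model chasing [12], [13] needs no probing. It applies the control of one selected model, so it need not satisfy the barrier inequality of the true one.

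It is classical that a wrong model can survive in closed loop, either harmlessly [14] or at a permanent cost [15]. We borrow the term *self-confirming* from game theory [16].

### D. Main contributions

We consider the constraint $e\ge0$, a known compact set of models, and a known noise bound.

1. With constant gains and a phase condition on the poles, the worst-case law regulates if $\Omega\Delta<\pi$ (Theorem 1). Here $\Delta$ is the length of the delay interval and $\Omega$ is the largest frequency of a non-decaying mode. The size of the delay itself plays no role.
2. If $\Omega\Delta\ge\pi$, regulation fails for some initial histories, provided the input-gain interval accommodates the growth of the mode over half a period. The constant in the phase condition is optimal within a factor of two (Theorem 2).
3. If one barrier gain alternates between two values, with dwell time above $\Delta$, the law regulates under neither condition (Theorem 3). Compared with [5], this removes every identification requirement listed above and allows noise of any size. Compared with [10], [11], it proves that the conservatism decays exponentially to the order of the noise.

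The proofs rescale a hypothetical bad trajectory and then classify its limit. This strategy is taken from the blow-up method for elliptic equations [17].

### E. Organization

Section II states the problem. Sections III and IV treat constant and periodic gains. Section V applies the results to the vehicles of [5], and Section VI concludes. The lemmas are proved in the Appendix.

### F. Notation

- $\partial=d/dt$, understood in distributions when needed, and $x_+=\max\{x,0\}$.
- $\|f\|_J$ is the essential supremum of $|f|$ on $J$, and $|\mathcal D|$ is the Lebesgue measure of a set $\mathcal D$.
- An *exponential polynomial* is a finite sum $\sum_\lambda\pi_\lambda(t)e^{\lambda t}$ with polynomials $\pi_\lambda$. If it is $O(e^{-\gamma t})$ as $t\to-\infty$, all its exponents satisfy $\operatorname{Re}\lambda\ge-\gamma$.

## II. Problem Formulation

### A. Considered plant

The plant of [5] is
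$$\dot X=AX+BU(t-D)+\bar GV,\qquad \dot V=SV,\qquad e=x_1-\bar P_rV.$$
Here $A\in\mathbb R^{n\times n}$ is lower Hessenberg with unit superdiagonal, $B=(0,\dots,0,b)^\top$, and $V\in\mathbb R^{n_v}$. Let $p$ and $q$ be the characteristic polynomials of $A$ and $S$. Differentiating $e$ and using the Cayley–Hamilton theorem gives
$$p(\partial)e(t)=bU(t-D)+d(t),\qquad q(\partial)d=0,\tag{1}$$
where $d$ is a linear function of $V$.

A *model* $m$ consists of a parameter $\theta=(p,q,b,D)$ and initial data for (1) at time zero. We write $e_m,d_m$ for its response to the applied input. Quantities of the true model carry no subscript.

**Assumption 1.** The true model lies in a known compact set $\mathcal M\subset\Theta\times\mathbb R^{n+n_v}$, where
$$\Theta=\mathcal P\times\mathcal Q\times[\underline b,\overline b]\times[\underline D,\overline D],\qquad \underline b>0,\quad 0<\underline D<\overline D.$$
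The sets $\mathcal P,\mathcal Q$ are compact sets of real monic polynomials of degrees $n,n_v$. Members of $\mathcal Q$ have their roots on the imaginary axis. The only measurement is a signal $y$ with $|y(t)-e(t)|\le\varepsilon$, where $\varepsilon\ge0$ is known.

Put $\Delta=\overline D-\underline D$. The controller is engaged at a time $t_0\ge0$. The input on $[-\overline D,t_0)$ is any known bounded Borel function, so it may include a rescue maneuver. The case $t_0=0$ with zero past input, used in [5], is called a *cold start*.

A *run* is specified by $\mathcal M$, the true model, $\varepsilon$, the noise, $t_0$ and the past input.

### B. Control objective

The safety constraint is $e\ge0$. The regulation objective is as follows.

**Definition 1.** A control law *regulates $\Theta$ at rate $\gamma>0$* if there is a constant $C$, common to all runs, such that each run satisfies
$$\sum_{i=0}^{n-1}|e^{(i)}(t)|+|bU(t)+d(t+D)|\le C\varepsilon+C_0e^{-\gamma t}\quad\text{for a.e. }t\ge t_0,\tag{2}$$
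with a constant $C_0$ depending on the run.

The state $X$ is a linear function of $e,\dots,e^{(n-1)}$ and $V$. Hence (2) bounds $X$ and $U$ whenever $V$ is bounded.

The order $\varepsilon$ cannot be improved. If $q(0)=0$, two models can have outputs $e$ and $e+2\varepsilon$ under every input, and both can produce $y=e+\varepsilon$. A controller that keeps the first safe keeps the second at or above $2\varepsilon$.

## III. Control Design with Constant Gains

### A. Worst-case feedback over the unfalsified models

Choose $k_1,\dots,k_{n-1}>0$. As in [1], [5], define
$$h_1=e,\qquad h_{i+1}=(\partial+k_i)h_i,\qquad c(s)=\prod_{i<n}(s+k_i),$$
so that $h_n=c(\partial)e$. The last gain $k(t)$ is either a positive constant or the square wave of Section IV. Lemmas 1–3 cover both cases. Let $k_{\min}$ be the least value taken by any of the gains.

For each model, set
$$\eta_m(t)=\frac{c(\partial)e_m(t+D_m)}{b_m},\qquad U_m(t)=-\frac{[(sc-p_m)(\partial)e_m+d_m](t+D_m)}{b_m}-k(t)\eta_m(t).$$
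Since $\deg(sc-p_m)<n$, both quantities depend only on the input before time $t$. For constant $k$, the function $U_m$ is the nominal predictor law of [5] for the barrier $h=e$, evaluated on model $m$. By (1),
$$\dot\eta_m+k\eta_m=U-U_m.\tag{3}$$

The controller is
$$U(t)=\max_{m\in M(t)}U_m(t),\qquad M(t)=\{m\in\mathcal M:\ |e_m(s)-y(s)|\le\varepsilon\ \ \forall s\in[0,t]\}\tag{4}$$
for $t\ge t_0$. The sets $M(t)$ are compact, decrease with $t$, and contain the true model.

**Lemma 1.** *The closed loop (1), (4) has a unique global solution with locally bounded Borel input. If $h_i(t_0+D)\ge0$ for all $i$, then $e(t)\ge0$ for all $t\ge t_0+D$. If $e_m(t_0+D_m)>0$ for all $m\in\mathcal M$, this initial condition is ensured by choosing $k_1,\dots,k_{n-1}$ successively large.*

*Proof.* See Appendix A. ∎

### B. Self-confirming profiles

Let $g_m=\eta_m-\eta$. Applying $q_mp_m(\partial)$ to $\eta_m$ gives $q_mc(\partial)U$. Therefore any two models satisfy
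$$q_mq_l(\partial)\,[\,p_m(\partial)\eta_m-p_l(\partial)\eta_l\,]=0.\tag{5}$$
Taking $l$ to be the true model yields
$$qq_mp_m(\partial)\,g_m=qq_m(p-p_m)(\partial)\,\eta.\tag{6}$$
The definitions also give, for $s\ge\overline D$,
$$g_m(s)=\frac b{b_m}\eta(s+D_m-D)-\eta(s)+\frac1{b_m}c(\partial)(e_m-e)(s+D_m).\tag{7}$$
If $m\in M(t)$, then $|(e_m-e)(s+D_m)|\le2\varepsilon$ for $s\le t-\overline D$. Neither (6) nor (7) involves the size of the disturbance.

**Lemma 2.** *Let $L=2\overline D+1$. For each $R\ge0$ there is $C_R$, independent of the run, with the following property. If $t\ge L$, $m\in M(t)$ and $J=[t-L,t+R]$, then $g_m\in C^1(J)$ and*
$$\|g_m\|_J+\|\dot g_m\|_J\le C_R(\varepsilon+\|\eta\|_J),\qquad \|\ddot g_m\|_J\le C_R(\varepsilon+\|\eta\|_J+\|\dot\eta\|_J).$$

*Proof.* See Appendix B. ∎

By (3), the difference between $U_m$ and the nominal input of the true model is $-\dot g_m-kg_m$. This holds at every time, because both expressions are right-continuous. Consequently, for a.e. $t\ge t_0+L$,
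$$\dot\eta+k\eta=\max_{m\in M(t)}(-\dot g_m-kg_m),\tag{8}$$
$$|\dot\eta(t)|\le C_1\big(\varepsilon+\|\eta\|_{[t-L,t]}\big),\tag{9}$$
with $C_1$ independent of the run.

The next definition describes a noise-free motion that all surviving models explain, while at each instant one of them makes the barrier inequality tight.

**Definition 2.** A *self-confirming profile of rate $\gamma$* consists of a nonempty compact set $K\subset\Theta$ and a locally Lipschitz function $H\not\equiv0$ on $\mathbb R$. With $\eta_\theta(t)=H(t+D_\theta)/b_\theta$, they must satisfy:

- **(P1)** $|H|+|\dot H|=O(e^{-\gamma t})$ as $t\to-\infty$.
- **(P2)** Relation (5) holds for $\eta_\theta,\eta_{\theta'}$, for all $\theta,\theta'\in K$.
- **(P3)** Away from the jumps of $k$, each $\eta_\theta$ is $C^1$ and $\min_{\theta\in K}(\dot\eta_\theta+k\eta_\theta)=0$.

**Lemma 3.** *Let $0<\gamma<k_{\min}$. If (4) does not regulate $\Theta$ at rate $\gamma$, then a self-confirming profile of rate $\gamma$ exists.*

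*Proof.* See Appendix C. ∎

### C. Result below half a period

In the rest of Section III, $k$ is constant. Define
$$\Omega=\max\{|\operatorname{Im}\lambda|:\ \lambda\text{ is a root of a member of }\mathcal P\cup\mathcal Q,\ \operatorname{Re}\lambda\ge0\},$$
with $\Omega=0$ if there is no such root. Let $\vartheta(\lambda)\in[0,2\pi]$ be the arc-length measure of
$$\{p(\lambda)/|p(\lambda)|:\ p\in\mathcal P,\ p(\lambda)\ne0\}.$$
The following assumption limits how far a change of poles can imitate a change of delay.

**Assumption 2.** There is $\gamma_0>0$ such that $\nu\,\vartheta(\sigma+i\nu)\le2\pi^2/\Delta$ for all $\sigma\ge-\gamma_0$ and $\nu\ge2\pi/\Delta$.

**Remark 1.** Assumption 2 holds in each of the following cases.

- The set $\mathcal P$ is finite, as for known or gridded poles. Then $\vartheta=0$.
- The uncertain poles are real and range over intervals of total length at most $2\pi^2/\Delta$. Indeed, $|\partial_x\arg(\sigma+i\nu-x)|\le1/\nu$.
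- All poles have modulus at most $R$, with $nR\Delta\le2\pi$. Then $\vartheta\le2n\arcsin(R/\nu)\le n\pi R/\nu$.

If $\Omega\Delta<\pi$, compactness gives $0<\gamma<\min\{\gamma_0,k_{\min}\}$ such that
$$\text{every root of a member of }\mathcal P\cup\mathcal Q\text{ with }\operatorname{Re}\lambda\ge-\gamma\text{ has }|\operatorname{Im}\lambda|<\pi/\Delta.\tag{10}$$

Given a profile of rate $\gamma$, put $z=\dot H+kH$. This function is continuous, nonnegative, and $O(e^{-\gamma t})$ as $t\to-\infty$. It is not identically zero, since nonzero multiples of $e^{-kt}$ violate (P1). Moreover,
$$\min_{\theta\in K}z(t+D_\theta)=0\qquad\text{for all }t,\tag{11}$$
$$q_\theta q_{\theta'}(\partial)\Big[\frac{p_\theta(\partial)}{b_\theta}z(\cdot+D_\theta)-\frac{p_{\theta'}(\partial)}{b_{\theta'}}z(\cdot+D_{\theta'})\Big]=0\qquad\text{for all }\theta,\theta'\in K.\tag{12}$$

**Lemma 4.** *Under (10), such a function $z$ is an exponential polynomial.*

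*Proof.* See Appendix D. ∎

**Lemma 5.** *Under (10) and Assumption 2 with $\gamma\le\gamma_0$, such a function $z$ is not an exponential polynomial.*

*Proof.* See Appendix E. ∎

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\Omega\Delta<\pi$. For any positive constant gains, the closed loop (1), (4) has the following properties.*

1. *Every run has a unique global solution.*
2. *If $h_i(t_0+D)\ge0$ for all $i$, then $e(t)\ge0$ for $t\ge t_0+D$.*
3. *The law regulates $\Theta$ at some positive rate.*

*Proof.* The first two properties are Lemma 1. Choose $\gamma$ as in (10). Lemmas 4 and 5 show that no profile of rate $\gamma$ exists. Lemma 3 then gives the third property. ∎

### D. Sharpness of the conditions

**Theorem 2.** *Fix any positive constant gains.*

1. *Suppose that a member of $\mathcal P\cup\mathcal Q$ has a root $\lambda=\sigma+i\omega$ with*
$$\sigma\ge0,\qquad \omega\Delta\ge\pi,\qquad e^{\sigma\pi/\omega}\le\overline b/\underline b.\tag{13}$$
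*Then there are two models, a time $t_0$ and a past input with the following property. For every $\mathcal M$ containing both models, with either one true and $\varepsilon=0$, the error is positive and satisfies $e(t+2\pi/\omega)=e^{2\pi\sigma/\omega}e(t)$.*
2. *If (13) holds with $\sigma>0$, then for every $\varepsilon>0$ there is a two-element $\mathcal M$ for which $e$ is unbounded after a cold start, even though $y=e$.*
3. *For every $n\ge5$ and $\Delta>0$, there is a set $\Theta$ that (4) does not regulate, although $\Omega=0$ and $\nu\vartheta(\sigma+i\nu)\le2\pi n\tan(2\pi/n)/\Delta$ for all $\sigma$ and all $\nu>0$.*

The constant in the last statement tends to $4\pi^2$ as $n\to\infty$, which is twice the constant of Assumption 2.

*Proof.* We first show how to realize a periodic pattern as a run. Let $c_k(s)=(s+k)c(s)$, and let $\Gamma$ be the impulse response of $1/c_k$, which is positive on $(0,\infty)$. Let $z\ge0$ be continuous and nonzero, with $z(t+\tau)=\rho z(t)$ for some $\tau>0$ and $\rho\ge1$. Put
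$$E(t)=\int_0^\infty\Gamma(r)z(t-r)\,dr,\qquad u_\theta(t)=\frac{p_\theta(\partial)E(t+D_\theta)}{b_\theta}.$$
Then $E>0$, $c_k(\partial)E=z$ and $E(t+\tau)=\rho E(t)$.

Suppose that a compact set $K$ satisfies (11), and that $q_\theta(\partial)(u_\theta-u_{\theta_1})=0$ for all $\theta\in K$ and a fixed $\theta_1\in K$. Apply $U=u_{\theta_1}$ at all times. Each $\theta\in K$ then defines a model with output $E$, through $d_\theta(t+D_\theta)=b_\theta(u_\theta-U)(t)$. Let $\mathcal M$ contain these models, let one of them be true, and take $\varepsilon=0$ and $t_0>\tau$.

Consider any $m\in M(t_0)$. The residual $r_m=p_m(\partial)E-b_mU(\cdot-D_m)$ equals $d_m$ on $[0,t_0]$, and it satisfies $r_m(t+\tau)=\rho r_m(t)$. By analyticity, $d_m$ satisfies the same relation everywhere. Hence $r_m=d_m$ and $e_m=E$ on $[0,\infty)$.

By (3), $U-U_m=z(\cdot+D_m)/b_m\ge0$. By (11), equality holds at each time for some $m\in M(t_0)$. Thus $U$ solves (4), and by uniqueness it is the closed-loop input.

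1\) Choose $p,q$ with $(pq)(\lambda)=0$, and set
$$D_1=\underline D,\quad D_2=D_1+\pi/\omega,\quad b_1=\underline b,\quad b_2=b_1e^{\sigma\pi/\omega},\quad z(t)=e^{\sigma t}(\sin\omega t)_+.$$
Both parameters lie in $\Theta$ by (13). With $\phi(t)=\operatorname{Im}e^{\lambda(t+D_1)}/b_1$, we have
$$z(\cdot+D_1)/b_1=\phi_+,\qquad z(\cdot+D_2)/b_2=(-\phi)_+.\tag{14}$$
This gives (11). Furthermore,
$$u_1-u_2=\frac1{b_1}\operatorname{Im}\frac{p(\lambda)e^{\lambda(t+D_1)}}{c_k(\lambda)},$$
which is annihilated by $q(\partial)$. The construction above applies.

2\) Now $p(\lambda)=0$. Keep the same two parameters. Give both models $d=0$ and the free response $f=a\operatorname{Im}(e^{\lambda t}/c_k(\lambda))$, where $a>0$.

Let $F$ vanish for $t\le0$ and solve $c_k(\partial)F=a|\phi|$ for $t>0$, with zero initial data. Under $U=p(\partial)F$, the outputs are $e_i=f+b_iF(\cdot-D_i)$. Equation (3) gives
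$$U-U_1=a(|\phi|+\phi),\qquad U-U_2=a(|\phi|-\phi),$$
so $U=\max\{U_1,U_2\}$.

By (14), $c_k(\partial)e_i=2az$ for $t>D_i$. Hence $e_i-2aE\to0$, and both outputs are unbounded. Their difference is bounded and proportional to $a$. For small $a$ it never exceeds $\varepsilon$, so the measurement $y=e_1$ discards neither model. Therefore $U$ solves (4).

3\) Put $\nu_0=2\pi/\Delta$, $R=\nu_0\tan(2\pi/n)$ and $q(s)=s$. For $x\in[0,R]$, let
$$p_x=(s+x)^n,\qquad b_x=(\nu_0^2+x^2)^{n/2},\qquad D_x=\underline D+\frac n{\nu_0}\arctan\frac x{\nu_0}.$$
Let $\Theta$ be the smallest set of the form in Assumption 1 that contains these parameters.

The delays $D_x$ fill an interval of length $\Delta$, so $z=1-\cos\nu_0t$ satisfies (11). The number $p_x(i\nu_0)e^{i\nu_0D_x}/b_x$ does not depend on $x$. Hence the functions $u_x$ differ by constants, and the construction gives a positive periodic error. Finally, $\nu\vartheta\le nR$ as in Remark 1. ∎

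**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that no member of $\mathcal P$ has a nonreal root in the open right half-plane. With constant gains, (4) regulates $\Theta$ at some positive rate if and only if $\Omega\Delta<\pi$.*

*Proof.* If $\Omega\Delta\ge\pi$, then (13) holds with $\sigma=0$. Apply Theorems 1 and 2. ∎

## IV. Control Design with a Periodic Gain

The oscillations of Theorem 2 survive because the input contains no time mark that distinguishes the delays. A jump in the last gain supplies one. Choose $0<k^-<k^+$ and $T>\Delta$, and set
$$k(t)=\begin{cases}k^-,&2lT\le t<(2l+1)T,\\ k^+,&(2l+1)T\le t<(2l+2)T,\end{cases}\qquad l\in\mathbb Z.\tag{15}$$
The modulation multiplies $\eta_m$. Unlike an additive probe, it therefore does not prevent exact regulation when $\varepsilon=0$.

**Theorem 3.** *Under Assumption 1 alone, the closed loop (1), (4), (15) has the following properties.*

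1. *Every run has a unique global solution.*
2. *If $h_i(t_0+D)\ge0$ for all $i$, then $e(t)\ge0$ for $t\ge t_0+D$.*
3. *The law regulates $\Theta$ at every rate $0<\gamma<\min\{k_1,\dots,k_{n-1},k^-\}$.*

*Proof.* The first two properties are Lemma 1. By Lemma 3, it remains to exclude a profile $(K,H)$ of rate $\gamma$.

By (P3), each function
$$t\mapsto\eta_\theta(t)\exp\Big(\int_0^tk\Big)\tag{16}$$
is nondecreasing. By (P1) and $\gamma<k^-$, it tends to zero as $t\to-\infty$. Hence $H\ge0$, and $H$ vanishes to the left of each of its zeros.

Suppose that all delays in $K$ are equal. Then the $\eta_\theta$ are positive multiples of one function, and (P3) makes (16) constant. This gives $H\equiv0$, a contradiction.

Otherwise, two delays $D_\theta,D_{\theta'}$ differ by a number in $(0,T)$. For every $s$, at least one of $s-D_\theta$ and $s-D_{\theta'}$ lies outside $T\mathbb Z$. By (P3), $H$ is then $C^1$ on all of $\mathbb R$.

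Let $\tau\in T\mathbb Z$. Taking limits in (P3) from both sides of $\tau$ gives
$$\min_{\theta\in K}\big(\dot\eta_\theta(\tau)+k^-\eta_\theta(\tau)\big)=0=\min_{\theta\in K}\big(\dot\eta_\theta(\tau)+k^+\eta_\theta(\tau)\big).$$
For a minimizer $\theta$ on the right, it follows that $(k^+-k^-)\eta_\theta(\tau)\le0$. Thus $H(\tau+D_\theta)=0$. Since $\tau$ can be arbitrarily large, $H\equiv0$, again a contradiction. ∎

**Remark 2.** The constant $C$ in (2) depends only on $\Theta$, the gains and $\gamma$, but our proof does not give its value. The maximization in (4) is generally nonconvex and must be carried out at all times. The controller of [5] stops maximizing after identification, returns the parameters, and allows more general barrier functions.

## V. Application in Safe Vehicle Platooning

The vehicles of [5] have $p(s)=s(s-a)$, with $a\in[-2,0]$, $b\in[0.1,1]$ and $D\in[1,3]$. The reference vehicle moves along $4t-\cos t+11$, and the disturbance frequency is at most $1$ rad/s. Thus
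$$q(s)=s^2(s^2+1)(s^2-\beta),\qquad\beta\in[-1,0],$$
and $\Omega=1$. The rear vehicle has the constraint $e\le0$, which is covered by changing the signs of $e,U,d$.

Here $\Delta=2$. Remark 1 gives $\nu\vartheta\le2$, so Assumption 2 holds whenever $\Delta\le\pi^2$. For bounded initial uncertainty and gains chosen as in Lemma 1, Theorem 1 therefore gives safe regulation from the noisy spacing measurement alone.

Now widen the delay interval. By Theorems 1 and 2, the constant-gain law regulates this class exactly when
$$\overline D-\underline D<\pi\ \text{seconds}.$$
It succeeds for $D\in[100,103]$ and fails for some histories when $D\in[1,4.2]$. With the gain (15) and $T=4$, it succeeds in both cases. These conclusions are analytical and use no simulation.

## VI. Conclusion and Future Work

For compact model sets and bounded noise, the worst-case safe law can serve as the entire adaptive regulator once inconsistent models are discarded. With constant gains and the phase condition, it regulates when the delay uncertainty is below half a period, and this threshold is sharp. A periodic last gain removes both restrictions.

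Three questions remain open here: an explicit value of $C$, a finite-memory replacement for $M(t)$, and the exact threshold for undamped modes when only cold starts are allowed.

## Appendix

### A. Proof of Lemma 1

Variation of constants gives
$$U_m(t)=\alpha_m(t)+\int_{t_0}^t\kappa_m(t,s)U(s)\,ds.$$
The coefficients are locally bounded uniformly in $m$, and continuous between the jumps of $k$.

Suppose that $U$ is known before some $t_1\ge t_0$. Then $M(t)$ is determined for $t\le t_1+\underline D$, and (4) is a fixed-point equation on $[t_1,t_1+\underline D]$. Its right side is Borel, because $\max_{m\in M(t)}U_m(t')$ is monotone in $t$ and piecewise continuous in $t'$. It is a contraction for the norm $\sup_te^{-at}|U(t)|$ when $a$ is large. Repeating this step gives existence and uniqueness.

The true model lies in $M(t)$, so (3) gives $\dot h_n+k(t-D)h_n\ge0$ for a.e. $t\ge t_0+D$. Nonnegativity then propagates through $\dot h_i=-k_ih_i+h_{i+1}$.

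Finally, the values $e_m^{(i)}(t_0+D_m)$, $i<n$, do not depend on the input after $t_0$. By compactness, if $h_i(t_0+D_m)$ is positive for all models, then so is $h_{i+1}(t_0+D_m)$ for large $k_i$. ∎

### B. Proof of Lemma 2

In (6), the polynomial on the left is monic and has higher degree than the one on the right. Thus, on $J$,
$$g_m(s)=\psi(s)+\int_{t-L}^s\kappa(s-r)\eta(r)\,dr,\qquad qq_mp_m(\partial)\psi=0,\tag{17}$$
where $\kappa$ is the impulse response of $(p-p_m)/p_m$. This kernel and its derivatives are bounded on compact intervals, uniformly over $\Theta$.

Let $I=(t-\overline D-1,t-\overline D)$, and let $\varphi\in C_c^\infty(I)$ have $C^n$ norm at most one. Test (7) against $\varphi$ and integrate the last term by parts. Together with (17), this gives
$$\Big|\int\psi\varphi\Big|\le C\big(\varepsilon+\|\eta\|_{[t-L,t]}\big).$$

The supremum of the left side over $\varphi$ bounds the initial data of $\psi$ at $t-L$, up to a uniform constant. Otherwise, after translating $I$ to a fixed interval, compactness of the coefficients would give a nonzero solution of a constant-coefficient equation that vanishes on that interval.

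Hence $\psi,\dot\psi,\ddot\psi$ satisfy the required bounds on $J$. Differentiating (17) twice completes the proof. ∎

### C. Proof of Lemma 3

*Step 1: Rescaling.* Suppose that every run satisfies $|\eta|\le C\varepsilon+C_0e^{-\gamma t}$ with a common $C$. By (9), $\dot\eta$ satisfies a bound of the same form. So do $e,\dots,e^{(n-1)}$, because $c(\partial)e(t+D)=b\eta(t)$ and $\gamma<k_{\min}$. The identity
$$bU(t)+d(t+D)=b\dot\eta(t)+(p-sc)(\partial)e(t+D)$$
then gives (2).

Since regulation fails, for each integer $j\ge1$ there is therefore a run in which $e^{\gamma t}(|\eta_j(t)|-j\varepsilon_j)$ is unbounded above.

In this run, put $M_j(\infty)=\bigcap_tM_j(t)$, and let $K_j(t)$ be the projection of $M_j(t)$ to $\Theta$. By compactness and nesting, $K_j(t)\to K_j(\infty)$ in Hausdorff distance. Choose $t_j\ge t_{0,j}+L+j$ such that:

- $K_j(t_j-j)$ is within $1/j$ of $K_j(\infty)$;
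- the unbounded function above is positive at $t_j$ and attains there its maximum over $[0,t_j]$.

Put $W_j=|\eta_j(t_j)|>j\varepsilon_j$ and $\hat\eta_j(t)=\eta_j(t_j+t)/W_j$. Then
$$|\hat\eta_j(0)|=1,\qquad |\hat\eta_j(t)|\le e^{-\gamma t}\quad\text{for }-t_j\le t\le0.$$
By (9) and Gronwall's inequality, the $\hat\eta_j$ are uniformly bounded and uniformly Lipschitz on each compact interval.

Pass to a subsequence along which $\hat\eta_j\to\hat\eta$ locally uniformly, $K_j(\infty)\to K$ in Hausdorff distance, and the true parameters converge to some $\theta_*$. We may also assume that $k(t_j+\cdot)$ converges, away from jumps, to a translate $\hat k$ of $k$. For $\theta\in K$, define
$$g_\theta(t)=\frac{b_*}{b_\theta}\hat\eta(t+D_\theta-D_*)-\hat\eta(t).$$

*Step 2: Limits of unfalsified models.* Fix $\tau\in\mathbb R$. Suppose that, along a subsequence, the parameters of some models $m_j\in M_j(t_j+\tau)$ converge to $\theta$. Then $\theta\in K$ by the choice of $t_j$. We claim that
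$$g_{m_j}(t_j+\cdot)/W_j\to g_\theta\quad\text{in }C^1_{\rm loc}(\mathbb R).\tag{18}$$

By Lemma 2 and nesting, these functions are precompact in $C^1_{\rm loc}$. Any limit $g$ solves the limit of (6) on $\mathbb R$. Since $\varepsilon_j/W_j\to0$, the rescaled last term of (7) tends to zero in distributions on $(-\infty,\tau-\overline D)$. Hence $g=g_\theta$ on that half-line.

Every $\theta\in K$ is also a limit of parameters of models in $M_j(\infty)$. For those models, the same argument gives $g=g_\theta$ on all of $\mathbb R$. So $g_\theta$ itself solves the limit of (6).

In the general case, $g-g_\theta$ thus solves a homogeneous constant-coefficient equation and vanishes on a half-line. This proves (18). Lemma 2 also shows that $g_\theta$ and $\dot g_\theta$ are locally Lipschitz, uniformly in $\theta\in K$.

*Step 3: Limit of the control law.* Let $\tau$ not be a jump of $\hat k$. Apply (18) to maximizers in (8) for an upper bound, and to models in $M_j(\infty)$ for a lower bound. The rescaled right side of (8) then converges to
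$$\max_{\theta\in K}(-\dot g_\theta-\hat kg_\theta)(\tau).$$
This function is continuous away from the jumps. By dominated convergence in the integrated equation, $\hat\eta$ is $C^1$ there and
$$\dot{\hat\eta}+\hat k\hat\eta=\max_{\theta\in K}(-\dot g_\theta-\hat kg_\theta).$$

Put $H=b_*\hat\eta(\cdot-D_*)\not\equiv0$. Then $\eta_\theta=\hat\eta+g_\theta$, and the last equation is (P3) for $\hat k$. The bound on $\hat\eta_j$ and (9) give (P1). Passing to the limit in (5), for models in $M_j(\infty)$, gives (P2). A translation of $H$ replaces $\hat k$ by $k$. ∎

### D. Proof of Lemma 4

Suppose that $z$ is not an exponential polynomial.

*Step 1: Only finitely many triples $(p,b,D)$ occur in $K$.* Otherwise, choose $\theta_i\to\theta$ in $K$, each with a triple different from that of $\theta=(p,q,b,D)$. Divide (12), for the pair $\theta_i,\theta$, by
$$|D_i-D|+\|p_i/b_i-p/b\|>0,$$
where $\|\cdot\|$ is a norm on coefficients. A subsequence converges in distributions to
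$$q^2(\partial)\big[\alpha\,\partial\,p(\partial)/b+\pi_0(\partial)\big]z(\cdot+D)=0,$$
with $\deg\pi_0\le n$ and $|\alpha|+\|\pi_0\|=1$. The polynomial in brackets is nonzero. Hence $z$ is an exponential polynomial, a contradiction.

List the triples as $(p_i,b_i,D_i)$, choose a corresponding $q_i$ for each, and put $Q=\prod_iq_i$. The delays are not all equal, since (11) would then give $z\equiv0$.

*Step 2: All $p_i$ coincide.* By (12), the distribution
$$\Psi=Qp_i(\partial)z(\cdot+D_i)/b_i$$
does not depend on $i$. It is nonzero, because $z$ is not an exponential polynomial.

The finitely many closed sets $\{t:z(t+D_i)=0\}$ cover $\mathbb R$, so the union of their interiors is dense. Since $\Psi$ vanishes on that union, $\Sigma=\operatorname{supp}\Psi$ is nowhere dense.

Take $i,j$ with $\delta=D_j-D_i\ne0$. The definition of $\Psi$ gives
$$b_ip_j(\partial)\Psi=b_jp_i(\partial)\Psi(\cdot-\delta).\tag{19}$$
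If one of $\Psi$ and $\Psi(\cdot-\delta)$ vanishes on an interval, then the other is analytic there. Having nowhere dense support, it vanishes there too. Therefore $\Sigma+\delta=\Sigma$.

Choose a bounded interval $I$ that meets $\Sigma$ and has endpoints outside $\Sigma$. The endpoints of $I+l\delta$ also lie outside $\Sigma$. Thus the part $\Psi_l$ of $\Psi$ in $I+l\delta$ is a compactly supported distribution, and its Laplace transform $\hat\Psi_l$ is entire. Restricting (19) to these intervals gives
$$\hat\Psi_l(s)=\Big(\frac{b_jp_i(s)}{b_ip_j(s)}e^{-s\delta}\Big)^l\hat\Psi_0(s),\qquad l\ge0.$$
At a pole of $p_i/p_j$, the nonzero entire function $\hat\Psi_0$ would have to vanish to infinite order. So $p_i/p_j$ has no poles, and $p_i=p_j$.

Two triples with the same delay both differ in delay from a third. Hence all $p_i$ equal one polynomial $p$.

*Step 3: A lattice of delays.* The differences $D_i-D_j$ generate a nontrivial group of translations preserving $\Sigma$. Since $\Sigma$ is nonempty, closed and nowhere dense, this group is $\delta_0\mathbb Z$ for some $\delta_0>0$. Write
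$$\max_iD_i-\min_iD_i=\mu\delta_0\le\Delta,$$
where $\mu\ge1$ is an integer.

Let $\mathcal N$ be the kernel of $pQ(\partial)$. The pairs $(\delta,\rho)$ with $\rho>0$ and $z(\cdot+\delta)-\rho z\in\mathcal N$ form a group, under addition in $\delta$ and multiplication in $\rho$. By (12), it contains all pairs $(D_i-D_j,b_i/b_j)$. Hence, for some real $\sigma$,
$$f=z(\cdot+\delta_0)-e^{\sigma\delta_0}z\in\mathcal N.$$
The function $f$ is $O(e^{-\gamma t})$ as $t\to-\infty$. By (10), its exponents satisfy $|\operatorname{Im}\lambda|<\pi/\Delta$. Put $\zeta=e^{-\sigma t}z$. Then
$$\varphi(t):=\zeta(t+\delta_0)-\zeta(t)=e^{-\sigma(t+\delta_0)}f(t)$$
is an exponential polynomial with the same frequency bound.

*Step 4: The half period.* By Step 2, $z$ vanishes on some interval. For $t$ in that interval, apply (11) at time $t+\delta_0-\min_iD_i$. It gives $z(t+r\delta_0)=0$ for some $r\in\{1,\dots,\mu+1\}$. This is a finite closed cover, so one value of $r$ works on a subinterval.

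On that subinterval, the analytic function
$$\zeta(t+r\delta_0)-\zeta(t)=\sum_{l=0}^{r-1}\varphi(t+l\delta_0)$$
vanishes. It therefore vanishes identically. Thus $\zeta$ and $\varphi$ have the period
$$r\delta_0\le(\mu+1)\delta_0\le2\Delta.$$
Every nonzero harmonic of this period has frequency at least $\pi/\Delta$, so $\varphi$ is constant. Its mean is zero, so $\varphi=0$.

Consequently $\zeta$ has period $\delta_0$, and $\zeta(t+D_i)$ does not depend on $i$. Now (11) gives $z\equiv0$, a contradiction. ∎

### E. Proof of Lemma 5

Suppose that $z$ is an exponential polynomial. Let $\sigma\ge-\gamma$ be the least real part of its exponents. Then
$$z(t)=|t|^re^{\sigma t}\big(\chi(t)+o(1)\big)\qquad(t\to-\infty)$$
for an integer $r\ge0$ and a nonzero real trigonometric sum $\chi$.

By simultaneous Diophantine approximation, there are $s_j\to-\infty$ with $\chi(s_j+\cdot)\to\chi$ uniformly. Hence $z(s_j+t)/(|s_j|^re^{\sigma s_j})\to e^{\sigma t}\chi(t)$ locally uniformly. Nonnegativity, (11) and (12) pass to this limit. We may thus take $z=e^{\sigma t}\chi$.

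Let $\nu$ be the largest frequency of $\chi$, and let $\mathcal D=\{D_\theta:\theta\in K\}$. Translate time so that $\chi(0)\ne0$. Let $N(R)$ count the distinct zeros of $\chi$ in $[-R,R]$.

All these zeros are multiple, and $|\chi(x+iy)|\le Ce^{\nu|y|}$. Jensen's formula gives
$$\int_0^R\frac{2N(x)}x\,dx\le\frac{2\nu R}\pi+O(1).$$
Therefore $\liminf_{R\to\infty}N(R)/R\le\nu/\pi$.

By (11), the interval $[-R,R-\overline D]$ is covered by $N(R)$ translates of $-\mathcal D$. It follows that
$$\nu|\mathcal D|\ge2\pi.\tag{20}$$

In particular, $\nu\ge2\pi/\Delta$. By (10), $\lambda=\sigma+i\nu$ is not a root of any member of $\mathcal P\cup\mathcal Q$. The coefficient of $e^{\lambda t}$ in (12) then shows that $p_\theta(\lambda)e^{\lambda D_\theta}/b_\theta$ is the same nonzero number for all $\theta\in K$.

Thus the points $e^{-i\nu D}$, $D\in\mathcal D$, lie in a set of arc-length measure $\vartheta(\lambda)$. Each interval of length $2\pi/\nu$ therefore meets $\mathcal D$ in measure at most $\vartheta(\lambda)/\nu$. By (20), $\vartheta(\lambda)>0$. Since $\lceil x\rceil<2x$ for $x\ge1$, Assumption 2 gives
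$$\nu|\mathcal D|\le\Big\lceil\frac{\nu\Delta}{2\pi}\Big\rceil\vartheta(\lambda)<\frac{\nu\Delta}{\pi}\vartheta(\lambda)\le2\pi.$$
This contradicts (20). ∎
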